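# Collaborative Decoding of Polynomial Codes on Chebyshev Points with Logarithmic Interleaving

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real Polynomial code with $N$ workers and dimension $K$ consists of $L$ interleaved Reed–Solomon codes. Subramaniam, Heidarzadeh and Narayanan decode it when up to $\frac{L}{L+1}(N-K)$ workers add i.i.d. Gaussian errors, so they need $L\ge N-K-1$ to reach $N-K-1$ faulty workers. We show that, at any fixed rate and with Chebyshev evaluation points, $L=O(\log N)$ suffices with high probability. The decoder uses $O(LN^2)$ real operations. For zero-mean errors of known variance we prove two more results. If the faulty set is uniformly random and $L$ lies between a constant and $N$, the radius is at least $N-K-\lfloor Ne^{-cL}\rfloor$. If all workers also add Gaussian noise of a known, fixed relative variance, then $L=\Theta(\log N)$ is necessary and sufficient to identify any $N-K-1$ faulty workers.

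## I. Introduction and Main Result

We study the computation of $\mathbf A^{\mathsf T}\mathbf B$ over the real field by $N$ workers, using a Polynomial code [2] of dimension $K$. Every worker returns $L$ numbers, and $t$ faulty workers add i.i.d. Gaussian errors to theirs. Dutta *et al.* [3] showed that exhaustive search corrects $t\le N-K-1$ faulty workers with probability 1. Subramaniam, Heidarzadeh and Narayanan [1] observed that the outputs form an interleaved Reed–Solomon (IRS) code. They proved that the efficient collaborative decoder succeeds with probability 1 when
$$t\le \tfrac{L}{L+1}(N-K).\tag{1}$$
The gap $N-K-t$ thus closes like $1/L$, and the radius $N-K-1$ requires $L\ge N-K-1$.

The radius (1) is classical over finite fields [4]–[6], and it was recently extended to semi-adversarial errors [7]. At a fixed rate, the decoder of Coppersmith and Sudan [8] and the conjectured radius of power decoding [9] also leave a gap of order $N/L$ or more. Reed–Solomon (RS) codes over prime fields can now be list decoded in polynomial time with a gap $\delta N$, for any fixed $\delta>0$ [10], [11]. None of these decoders reaches $N-K-1$ with $L=o(N)$, and all of them need the healthy workers to be exact.

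We make the gap close exponentially in $L$. The code is the usual Polynomial code, evaluated at the Chebyshev points. Put $\rho=N/(N-K)$, and regard $\rho$ as bounded while $N$ grows. We prove the following.

1. **Arbitrary faulty sets (Corollary 7).** In the error model of [1], with unknown mean and variance, any set of at most $N-K-1$ faulty workers is corrected with $L=O(\log N)$. The probability of undetected error is $0$, and the probability of failure is at most $2Ne^{-\Omega(L)}$.

2. **Random faulty sets (Theorem 8).** Suppose that the errors have mean zero and known variance, the faulty set is uniformly random, and $K/N$ is bounded away from $0$ and $1$. There are constants $c,L_0>0$ such that, for $L_0\le L\le N$, we can replace (1) by
$$t\le N-K-\lfloor Ne^{-cL}\rfloor .\tag{2}$$
The probability of a decoding error is at most $e^{-c(L+N-K-t)}$. For $L>c^{-1}\ln N$ the radius is $N-K$, the same as for erasures.

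3. **Noise (Theorems 6 and 11).** Suppose that the errors have mean zero and variance $\sigma^2$, and that every returned number also carries Gaussian noise of variance $\nu^2$, with both variances known. Then $L=O((1+\nu^2/\sigma^2)^2\log N)$ suffices to identify any set of at most $N-K-1$ faulty workers with high probability. Conversely, every decoder that sees only the returned numbers needs $L=\Omega((\nu/\sigma)^4\log N)$. For $\nu\ge\sigma$ and large $N$, both constants are exponential in $\rho$.

The gain comes from the *sizes* of the syndromes, which algebraic decoders ignore. We construct parity checks concentrated on $O(\rho^2)$ consecutive workers. Averaging a squared syndrome over the $L$ rows reveals whether the last of these workers is faulty, once the others are classified. Guessing the first few workers gives a bounded number of candidate sets, and their error locator polynomials single out the right one.

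Several ingredients come from earlier work. Chebyshev points were used for coded computing by Fahim and Cadambe [12]. Borah and Harshan [13], [14] study error localization for Fourier and cosine codes under precision noise. Our parity checks adapt the classical prediction of band-limited sequences [15]. Our scan is decision feedback, including its recovery after a run of correct decisions [16]. Binary constraints have been used for super-resolution in [17], and Lemma 10 is a version of a bound of Borwein and Erdélyi [18].

The closest statistical work concerns support recovery from multiple measurement vectors. Tang and Nehorai [19] study equal-variance Gaussian sources by hypothesis testing. Pal and Vaidyanathan [20] and Khanna and Murthy [21] use second moments. The bounds in [21] depend on the conditioning of the map from variances to covariances, which for our codes is exponentially poor when $\rho>2$ (Section VIII-B). Lattice methods [22] need very few measurements, but they rest on arithmetic assumptions and very small noise. To our knowledge, the results above are the first to reach $N-K-1$ for an RS code with logarithmic interleaving at a fixed noise level.

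The improvement has a price. We fix the evaluation points, we use the common variance of the errors, and our probability of failure is small rather than zero. The constants are large, so the results are asymptotic and do not replace [1] for short codes. With noise, we identify the faulty workers; the accuracy of the product is then that of erasure decoding.

## II. Review of Polynomial Codes

### A. Notation

Matrices and column vectors are set in bold. We write $[i,j]=\{i,\dots,j\}$, $[j]=[1,j]$ and $\iota=\sqrt{-1}$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The Chebyshev polynomial $C_k$ is defined by $C_k(\cos\theta)=\cos k\theta$. Running times count real arithmetic operations, square roots and comparisons, with the numbers $\cos(k\pi/2N)$ given.

Throughout, $1\le K<N$ and
$$M=N-K,\qquad \rho=N/M,\qquad w=2\lceil 2\rho^2\rceil,\qquad H=e^{11\rho}.$$
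Thus $w\ge6$ and $4\rho^2\le w\le6\rho^2$. We assume $N\ge12\rho^2$, so that $N\ge 2w$.

### B. Polynomial Codes

Split $\mathbf A\in\mathbb R^{s\times r}$ into column blocks $\mathbf A_0,\dots,\mathbf A_{m-1}$, and $\mathbf B\in\mathbb R^{s\times r'}$ into column blocks $\mathbf B_0,\dots,\mathbf B_{n-1}$. Worker $j$ is assigned a point $x_j$ and computes
$$\Big(\sum_a\mathbf A_ax_j^a\Big)^{\mathsf T}\Big(\sum_b\mathbf B_bx_j^{bm}\Big)=\sum_{a,b}\mathbf A_a^{\mathsf T}\mathbf B_b\,x_j^{a+bm}.$$
Put $K=mn$ and $L=rr'/K$. Write the $L$ outputs of worker $j$ as column $j$ of a matrix $\mathbf D\in\mathbb R^{L\times N}$. Every row of $\mathbf D$ lies in the RS code
$$\mathcal C=\{(f(x_1),\dots,f(x_N)):\deg f<K\}.$$
So $\mathbf D$ is an IRS codeword [1], and any $K$ of its columns determine $\mathbf A^{\mathsf T}\mathbf B$. We use no other property of $\mathbf D$.

## III. Chebyshev Points Give Nearly Local Parity Checks

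Unless stated otherwise, the evaluation points are
$$x_j=\cos\theta_j,\qquad \theta_j=\frac{(2j-1)\pi}{2N}.$$
The vectors $(\cos k\theta_j)_{j\in[N]}$, $0\le k<N$, form the orthogonal discrete cosine basis. Their squared norms are $N$ for $k=0$ and $N/2$ otherwise, and the first $K$ of them span $\mathcal C$. Since $\cos((N-p)\theta_j)=(-1)^{j-1}\sin p\theta_j$, the dual code $\mathcal C^\perp$ has the orthonormal basis
$$\sqrt{2/N}\,\big((-1)^{j-1}\sin p\theta_j\big)_{j\in[N]},\qquad p\in[M].\tag{3}$$
Let $\mathbf P$ be the orthogonal projection onto $\mathcal C^\perp$.

For $S\subseteq[N]$ with $|S|\le M-1$, the *locator vector* $\boldsymbol\lambda_S$ is the unit vector proportional to
$$\Big((-1)^{j-1}\sin\theta_j\prod_{k\in S}(x_j-x_k)\Big)_{j\in[N]}.$$
It vanishes exactly on $S$. It lies in $\mathcal C^\perp$, because $\sin p\theta/\sin\theta$ is a polynomial of degree $p-1$ in $\cos\theta$.

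A nonzero parity check of $\mathcal C$ involves at least $K+1$ workers. Nevertheless, almost all of its energy can sit in a short window $I_i=[i,i+w]$.

**Lemma 1.** *There are explicit vectors $\boldsymbol\phi_1,\dots,\boldsymbol\phi_{N-w}\in\mathcal C^\perp$ such that:*

*(a) $\phi_i(i)^2\ge0.9$ and $\phi_i(i+w)^2\ge0.9$;*

*(b) $\sum_{j\notin I_i}\phi_i(j)^2\le0.01$;*

*(c) $\big\|\sum_i\boldsymbol\phi_i\boldsymbol\phi_i^{\mathsf T}\big\|\le H^2$.*

*Proof.* Let $\beta=\pi/(2\rho)$ and $\gamma=\cos\beta=\sin(\pi K/2N)$. For $z=e^{\iota\omega}$, put
$$h(z)=2(-1)^{w/2}\gamma^wz^{w/2}\,C_w\big(\sin(\omega/2)/\gamma\big).$$
The polynomial $C_w$ is even with leading coefficient $2^{w-1}$, and $\sin^2(\omega/2)=(2-z-z^{-1})/4$. Hence $h(z)=\sum_{k=0}^wh_kz^k$ is a real polynomial with $h_0=h_w=1$.

Recall that $|C_w(x)|\le1$ for $|x|\le1$, that $|C_w(x)|\le(|x|+\sqrt{x^2-1})^w$ otherwise, and that $\cos\beta\le e^{-\beta^2/2}$. Therefore
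$$|h(e^{\iota\omega})|\le2\gamma^w\le2e^{-\pi^2/2}\quad\text{for }|\omega|\le\pi K/N,\tag{4}$$
$$|h(e^{\iota\omega})|\le2(1+\sin\beta)^w\le2e^{3\pi\rho}\le H\quad\text{for all }\omega.\tag{5}$$

Let $\mathbf h_i\in\mathbb R^N$ have the entries $h_0,\dots,h_w$ on $I_i$ and zeros elsewhere, and set $\boldsymbol\phi_i=\mathbf P\mathbf h_i$. The inner product of $\mathbf h_i$ with $(\cos k\theta_j)_j$ is $\operatorname{Re}\big(e^{\iota k\theta_i}h(e^{\iota k\pi/N})\big)$. Expanding in the cosine basis and using (4) for $k<K$ gives
$$\|\mathbf h_i-\boldsymbol\phi_i\|^2\le K\cdot\frac2N\cdot4e^{-\pi^2}<10^{-3}.$$
This proves (a) and (b). The matrix with columns $\mathbf h_i$ acts as convolution with $h$, so its norm is at most $H$ by (5) and Parseval's identity. Multiplying it by $\mathbf P$ does not increase the norm, which proves (c). ∎

### A. Error Models

Let $T\subseteq[N]$ be the set of faulty workers, and let $t=|T|$. The master receives
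$$\mathbf R=\mathbf D+\mathbf E+\mathbf Z.$$
Given $\mathbf D$ and $T$, all entries of $\mathbf E$ and $\mathbf Z$ are independent. The entries of $\mathbf E$ are $\mathcal N(0,\sigma^2)$ in the columns indexed by $T$, and zero elsewhere. The entries of $\mathbf Z$ are $\mathcal N(0,\nu^2)$. The decoder knows $\sigma>0$ and $\nu\ge0$, but not $t$. We call this the *noisy model* and put
$$\Gamma=1+\nu^2/\sigma^2,\qquad \xi=e^{-51\rho}\,\Gamma^{-2}.$$

In the *Gaussian random error (GRE) model* of [1], $\mathbf Z=\mathbf 0$ and the $Lt$ errors are i.i.d. Gaussian with an unknown mean and an unknown positive variance. We work in the noisy model everywhere except in Corollary 7.

### B. Decoding and Error Events

Our decoders first form an estimate $\hat T$ of $T$. A *location error* occurs if they form none, or if $\hat T\ne T$. When $\nu=0$ they then output a codeword or declare a *failure*. An *undetected error* is the output of a codeword other than $\mathbf D$. A *decoding error* is a failure or an undetected error.

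## IV. Collaborative Estimation of Syndrome Energies

For $\mathbf u\in\mathcal C^\perp$ and $S\subseteq[N]$, define
$$\hat V(\mathbf u)=\frac1{\sigma^2}\Big(\frac{\|\mathbf R\mathbf u\|^2}{L}-\nu^2\|\mathbf u\|^2\Big),\qquad V_S(\mathbf u)=\sum_{j\in S}u(j)^2 .$$
Since $\mathbf D\mathbf u=\mathbf 0$, the mean of $\hat V(\mathbf u)$ is $V_T(\mathbf u)$. The standard Chernoff bound for Gaussian quadratic forms controls several such estimates at once.

**Lemma 2.** *Fix $T$ and $\mathbf u_1,\dots,\mathbf u_k\in\mathcal C^\perp$ with $\|\sum_a\mathbf u_a\mathbf u_a^{\mathsf T}\|\le b$. For $0<\delta\le b$,*
$$\Pr\big[\,|\hat V(\mathbf u_a)-V_T(\mathbf u_a)|\ge\delta\text{ for every }a\in[k]\,\big]\le2^k\exp\Big(-\frac{kL\delta^2}{8b^2\Gamma^2}\Big).$$

*Proof.* On this event, there are signs $s_a\in\{\pm1\}$ for which
$$X=L\sum_as_a\big(\hat V(\mathbf u_a)-V_T(\mathbf u_a)\big)\ge kL\delta .$$
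Fix the signs. The rows of $(\mathbf E+\mathbf Z)/\sigma$ are independent centered Gaussian vectors with a covariance $\boldsymbol\Sigma$ of norm at most $\Gamma$. The matrix $\boldsymbol\Sigma^{1/2}(\sum_as_a\mathbf u_a\mathbf u_a^{\mathsf T})\boldsymbol\Sigma^{1/2}$ has rank at most $k$ and norm at most $b\Gamma$. Diagonalizing it writes $X$ as a sum of at most $kL$ independent terms $\mu(g^2-1)$, with $g$ standard normal and $|\mu|\le b\Gamma$.

For $|x|\le1/4$ we have $\ln\mathbb E\,e^{x(g^2-1)}=-x-\frac12\ln(1-2x)\le2x^2$. Markov's inequality for $\exp\big(\delta X/(4b^2\Gamma^2)\big)$ now gives $\Pr[X\ge kL\delta]\le\exp\big(-kL\delta^2/(8b^2\Gamma^2)\big)$. Sum over the $2^k$ choices of signs. ∎

For $i\in[N-w]$, put
$$y_i=\hat V(\boldsymbol\phi_i),\qquad v_i(S)=\sum_{j\in S\cap I_i}\phi_i(j)^2 .$$
Call the index $i$ *accurate* if $|y_i-v_i(T)|\le0.2$. By Lemma 1(b), an inaccurate index satisfies $|y_i-V_T(\boldsymbol\phi_i)|\ge0.1$. Lemma 1(c) allows us to apply Lemma 2 with $b=H^2$ and $\delta=0.1$. Since $800H^4\le e^{51\rho}$, for every $T$ and any $k$ distinct indices we obtain
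$$\Pr\big[\,|y_i-V_T(\boldsymbol\phi_i)|\ge0.1\text{ at all }k\text{ indices}\,\big]\le(2e^{-\xi L})^k.\tag{6}$$

## V. Decoding Algorithms

### A. Scanning with Decision Feedback

The *forward scan* starts from a seed $S\subseteq[w]$. For $i=1,\dots,N-w$ in turn, it adds $i+w$ to $S$ if $y_i-v_i(S)>1/2$.

The *backward scan* starts from $S=\emptyset$. For $i=N-w,\dots,1$ in turn, it adds $i$ to $S$ if $y_i-v_i(S)>1/2$.

**Lemma 3.** *Let $i$ be accurate. Step $i$ of the forward scan classifies worker $i+w$ correctly in each of these cases:*

*(a) the current set $S$ agrees with $T$ on $I_i\setminus\{i+w\}$;*

*(b) $T\cap I_i=\emptyset$, whatever the earlier decisions were.*

*The same holds for the backward scan, with worker $i$ in place of worker $i+w$.*

*Proof.* In case (a), $y_i-v_i(S)$ is at most $0.2$ if the worker is healthy. By Lemma 1(a), it is at least $0.7$ if the worker is faulty. In case (b), $y_i-v_i(S)\le y_i\le0.2$. ∎

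### B. A Decoder for Arbitrary Faulty Sets

**Algorithm 1.**

1. Compute $y_1,\dots,y_{N-w}$.
2. Run the forward scan from each of the $2^w$ seeds.
3. Keep a resulting set $S$ if $|S|\le M-1$ and $|y_i-v_i(S)|\le0.2$ for all $i$. If no set is kept, declare a failure.
4. Let $\hat T$ be a kept set that minimizes $\hat V(\boldsymbol\lambda_S)$.
5. If $\nu=0$, interpolate from $K$ columns outside $\hat T$.

### C. A Decoder for Random Faulty Sets

**Algorithm 2.**

1. Compute $y_1,\dots,y_{N-w}$.
2. Run the forward scan from the empty seed, and run the backward scan.
3. Form $\hat T$ from the forward decisions for $j>N/2$ and the backward decisions for $j\le N/2$.
4. If $\nu=0$, delete the columns in $\hat T$ and decode each row up to half the distance of the punctured RS code. Declare a failure if $|\hat T|>M$ or some row cannot be decoded.

By (3), $\mathbf P$ is the sum of a Toeplitz matrix and a Hankel matrix, so it can be formed in $O(N^2)$ operations. The vectors $\boldsymbol\phi_i$ then cost $O(wN^2)$, and the numbers $y_i$ cost $O(LN^2)$. Each seed costs $O(N^2+LN)$, including its locator test. The last step of either algorithm costs $O(N^2)$ per row. For bounded $\rho$, both algorithms use $O(LN^2)$ operations.

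## VI. Analysis of Error Probability for Arbitrary Faulty Sets

### A. Probability of a Location Error

Local energies need not determine $T$: a periodic fault pattern can look like a shift of itself. Call $S\subseteq[N]$ a *twin* of $T$ if $|S|\le M-1$ and $|v_i(S)-v_i(T)|\le0.4$ for all $i$. The family of twins depends only on $T$. We show that it is small and that step 4 of Algorithm 1 picks $T$ from it.

**Lemma 4.** *Let $|T|\le M-1$. Then $T$ has at most $2^w$ twins, including itself. If $S\ne T$ is a twin, then $T\setminus S$ meets every set of $2w$ consecutive positions in $[N]$.*

*Proof.* Two twins $S,S'$ satisfy $|v_i(S)-v_i(S')|\le0.8<0.9$. By Lemma 1(a), they cannot differ at one end of a window $I_i$ and agree on the rest of it. So agreement on $w$ consecutive positions spreads in both directions and forces $S=S'$. In particular, a twin is determined by its intersection with $[w]$.

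Now suppose that $T\setminus S$ misses $[p,p+2w-1]\subseteq[N]$. For $i\in[p,p+w-1]$, the window $I_i$ lies in this interval, so
$$\sum_{j\in(S\setminus T)\cap I_i}\phi_i(j)^2=v_i(S)-v_i(T)\le0.4 .$$
Lemma 1(a) gives $i\notin S\setminus T$. Thus $S$ and $T$ agree on $[p,p+w-1]$, and so $S=T$. ∎

**Lemma 5.** *Let $|S|\le M-1$, and let $U\subseteq[N]\setminus S$ meet every set of $2w$ consecutive positions in $[N]$. Then*
$$V_U(\boldsymbol\lambda_S)\ge\kappa:=(4w)^{-20w}.$$

*Proof.* Put $\ell=4w$. For real $z$, let $\theta_z=(2z-1)\pi/2N$ and
$$G(z)=\prod_{k\in S}|\cos\theta_z-x_k|=\prod_{k\in S}2\,\Big|\sin\frac{\pi(z-k)}{2N}\,\sin\frac{\pi(z+k-1)}{2N}\Big| .$$

Define the folding map $\psi:\mathbb Z\to[N]$ by $x_{\psi(p)}=\cos\theta_p$. It fixes $[N]$, does not increase distances, and satisfies $G(\psi(p))=G(p)$. Put $\tilde S=\psi^{-1}(S)$ and $\tilde U=\psi^{-1}(U)$. Since $N\ge2w$, any $\ell$ consecutive integers contain $2w$ consecutive integers on which $\psi$ is injective. Hence successive elements of $\tilde U$ are at most $\ell$ apart.

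The zeros of $G$ are the points of $\tilde S$, and they are simple. The identity $\pi^2/\sin^2\pi z=\sum_{p\in\mathbb Z}(z-p)^{-2}$ gives, away from these zeros,
$$(\ln G)''(z)=-\sum_{p\in\tilde S}(z-p)^{-2}.$$

Take $j\in[N]\setminus U$, and let $a<j<b$ be its neighbours in $\tilde U$. Write
$$G(z)=G_0(z)\prod_{p\in\tilde S,\ a<p<b}|z-p| .$$
Since $a,b\notin\tilde S$, the function $G_0$ is smooth and positive for $a\le z\le b$. The zeros that remain in $G_0$ are distinct integers below $a$ or above $b$. So for $a<z<b$,
$$(\ln G_0)''(z)\ge-\sum_{k\ge1}\frac1{(z-a+k)^2}-\sum_{k\ge1}\frac1{(b-z+k)^2}\ge-\frac1{z-a}-\frac1{b-z}.$$
It follows that
$$\ln G_0(z)+(z-a)\ln(z-a)+(b-z)\ln(b-z)$$
is convex for $a\le z\le b$. The two added terms sum to at most $\ell\ln\ell$ at each endpoint, and they are nonnegative at the integer $j$. Hence $G_0(j)\le\ell^\ell\max\{G_0(a),G_0(b)\}$.

The product over $p$ is at most $\ell^\ell$ at $j$, and at least $1$ at $a$ and at $b$. So one of $u=\psi(a)$ and $u=\psi(b)$ satisfies
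$$u\in U,\qquad|u-j|\le\ell,\qquad G(j)\le\ell^{2\ell}G(u).$$
For $j\in U$, the same holds with $u=j$.

Finally, $\sin\theta_u\ge1/N$, so $\sin\theta_j\le\sin\theta_u+\pi\ell/N\le(1+\pi\ell)\sin\theta_u$. Each $u$ serves at most $2\ell+1$ values of $j$. Summing over $j$ and using $\ell\ge24$, we get
$$1=\|\boldsymbol\lambda_S\|^2\le(2\ell+1)(1+\pi\ell)^2\ell^{4\ell}\,V_U(\boldsymbol\lambda_S)\le\ell^{5\ell}\,V_U(\boldsymbol\lambda_S).\qquad∎$$

**Theorem 6.** *Consider the noisy model with Chebyshev points and $N\ge12\rho^2$. For every codeword and every $T$ with $|T|\le N-K-1$, Algorithm 1 makes a location error with probability at most*
$$2N\exp\Big(-\frac{L}{e^{51\rho}\,\Gamma^2}\Big)+2^{w+1}\exp\Big(-\frac{\kappa^2L}{32\,\Gamma^2}\Big).\tag{7}$$
*If $\nu=0$, the first term alone bounds the probability of a decoding error.*

*Proof.* By (6), all indices are accurate except with probability $2Ne^{-\xi L}$. By Lemma 4, and Lemma 2 with $k=b=1$, the inequality
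$$|\hat V(\boldsymbol\lambda_S)-V_T(\boldsymbol\lambda_S)|<\kappa/2$$
holds for all twins $S$, except with probability at most the second term of (7). Assume both events.

By Lemma 3(a), the seed $T\cap[w]$ produces $T$, and this set is kept. Every kept set is a twin, by the triangle inequality. We have $V_T(\boldsymbol\lambda_T)=0$. For a twin $S\ne T$, Lemmas 4 and 5 with $U=T\setminus S$ give $V_T(\boldsymbol\lambda_S)\ge\kappa$. Therefore $\hat V(\boldsymbol\lambda_T)<\kappa/2<\hat V(\boldsymbol\lambda_S)$, and $\hat T=T$.

If $\nu=0$, the second event is not needed. Indeed, $\hat V(\boldsymbol\lambda_T)=0$, while $\hat V(\boldsymbol\lambda_S)>0$ almost surely for every other twin. Interpolation outside $T$ then returns $\mathbf D$. ∎

Both $w$ and $\kappa$ are controlled by $\rho$ alone. For bounded $\rho$, the bound (7) is therefore at most $\delta$ for some $L=O(\Gamma^2\log(N/\delta))$.

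### B. Probability of Failure and Undetected Error in the GRE Model

**Corollary 7.** *Consider the GRE model with unknown mean and variance, Chebyshev points, $N\ge12\rho^2$ and $L\ge2$. There is a decoder that, for every $T$ with $|T|\le N-K-1$, has probability of undetected error $0$ and probability of failure at most*
$$2N\exp\big(-e^{-51\rho}\lfloor L/2\rfloor\big).$$
*For bounded $\rho$, it uses $O(LN^2)$ operations.*

*Proof.* The decoder goes through a list of sets, starting with $\emptyset$. It accepts the first $S$ with $|S|\le M-1$ and $\mathbf R\boldsymbol\lambda_S=\mathbf 0$, and interpolates outside $S$. If there is none, it declares a failure.

If $T\not\subseteq S$, then $\mathbf R\boldsymbol\lambda_S=\mathbf E\boldsymbol\lambda_S$ is a nondegenerate Gaussian vector. There are finitely many sets $S$, so almost surely every accepted set contains $T$. This rules out undetected errors. The set $T$ passes the test, so it remains to put $T$ on the list when $T\ne\emptyset$.

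Subtract the rows of $\mathbf R$ in disjoint pairs. The resulting matrix $\mathbf R'$ has $L'=\lfloor L/2\rfloor$ rows. It follows the noisy model with $\nu=0$, except that its error variance $s$ is unknown. Let $y_i=\|\mathbf R'\boldsymbol\phi_i\|^2/(sL')$. By (6), except with the stated probability, $|y_i-V_T(\boldsymbol\phi_i)|<0.1$ for all $i$. Assume this.

Every position is an end of some window, so Lemma 1 gives $0.8\le\max_iy_i\le2H^2$. The decoder can compute $q=\max_i\|\mathbf R'\boldsymbol\phi_i\|^2/L'$, and then $q/(2H^2)\le s\le2q$. It tries all values in a geometric grid of ratio $1+1/(30H^2)$ on this interval. For each of these $O(H^2\log H)$ trial variances, it lists the outputs of the $2^w$ forward scans.

One trial variance changes each $y_i$ by at most $2H^2/(30H^2)=1/15$. Since $0.1+0.01+1/15<0.2$, all indices are accurate for this value. By Lemma 3(a), $T$ is on the list. ∎

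## VII. Analysis of Error Probability for Random Faulty Sets

We now let $T$ be uniform among the sets of size $t$. The master can arrange this by assigning the points to the workers in a random order, provided that the faults do not depend on the assignment. Runs of healthy workers are then frequent, and each run restarts a scan that has gone wrong.

**Theorem 8.** *For every $\epsilon\in(0,1/2)$ and $\Gamma\ge1$, there are $c,L_0>0$ with the following property. Consider the noisy model with Chebyshev points, $\epsilon\le K/N\le1-\epsilon$ and $L_0\le L\le N$. Let $T$ be uniformly random of size $t\le N-K$. Then, for every integer $g\ge\lfloor Ne^{-cL}\rfloor$, Algorithm 2 satisfies*
$$\Pr\big[\,|\hat T\,\triangle\,T|>g\,\big]\le e^{-c(L+g)}.\tag{8}$$
*If $\nu=0$ and $t\le N-K-\lfloor Ne^{-cL}\rfloor$, its probability of a decoding error is at most $e^{-c(L+N-K-t)}$.*

*Proof.* Here $\rho\le1/\epsilon$, so $w$ and $1/\xi$ are bounded in terms of $\epsilon$ and $\Gamma$. Take $L_0$ large enough that $N\ge12\rho^2$ and $N\ge4w/\epsilon$.

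Put $b=\lfloor L/2\rfloor$. Let $J_j=[j-b+1,j]$ for $j>N/2$, and $J_j=[j,j+b-1]$ for $j\le N/2$. These intervals lie in $[N]$. We claim that worker $j$ is classified correctly if both of the following hold:

(i) $J_j$ contains $2w$ consecutive healthy workers;

(ii) every index $i$ with $I_i\subseteq J_j$ is accurate.

Suppose that $j>N/2$, and let $[p,p+2w-1]$ be the healthy run. By Lemma 3(b), the forward scan is correct on $[p+w,p+2w-1]$. By Lemma 3(a) and induction, it stays correct up to $j$. The case $j\le N/2$ is symmetric. This proves the claim.

Suppose now that at least $g+1$ workers are misclassified. Sort them and select every $(2b)$th one, starting with the first. This gives $u=\lceil(g+1)/(2b)\rceil$ workers whose intervals $J_j$ are disjoint. Each of them violates (i) or (ii).

Fix $u$ workers with disjoint intervals. Fix also a division into $u_1$ workers that are to violate (i) and $u_2$ workers that are to violate (ii).

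An interval violating (i) contains $\lfloor b/(2w)\rfloor$ fixed disjoint blocks of length $2w$, and all of them meet $T$. One block misses $T$ with probability
$$\prod_{k=0}^{2w-1}\frac{N-t-k}{N-k}\ge(\epsilon/2)^{2w}.$$
The indicator variables of a uniform $t$-subset are negatively associated. In particular, increasing events that depend on disjoint sets of positions occur together with probability at most the product of their probabilities [23]. So the $u_1$ violations occur with probability at most $q_1^{u_1}$, where
$$q_1=\big(1-(\epsilon/2)^{2w}\big)^{\lfloor b/(2w)\rfloor}.$$

These violations depend only on $T$. Given any $T$, choose one index in each of the other $u_2$ intervals and apply (6). The $u_2$ violations then have conditional probability at most $q_2^{u_2}$, where $q_2=2be^{-\xi L}$. Summing over all choices,
$$\Pr\big[\,|\hat T\,\triangle\,T|>g\,\big]\le\binom Nu(q_1+q_2)^u\le\Big(\frac{eN(q_1+q_2)}u\Big)^u.$$

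Both $q_1$ and $q_2$ decay exponentially in $L$. We can therefore choose $c$ and $L_0$ so that $eL(q_1+q_2)\le e^{-3cL}$ for $L\ge L_0$. Since $uL\ge g+1>Ne^{-cL}$, we have $N/u\le Le^{cL}$. The probability is thus at most $e^{-2cLu}$. As $Lu\ge\max\{L,g\}$, this proves (8).

If $\nu=0$, step 4 of Algorithm 2 succeeds whenever $|\hat T|+2|T\setminus\hat T|\le N-K$. The left side equals $t+|\hat T\,\triangle\,T|$. Apply (8) with $g=N-K-t$. ∎

For $L>c^{-1}\ln N$, the theorem covers $t=N-K$. At this radius every set of $K$ workers agrees with some codeword, so minimum-distance decoding cannot single out $\mathbf D$.

No decoder can go further. If $t>N-K$, some nonzero codeword $\mathbf D'$ is supported on $T$. The laws of $\mathbf R$ for the codewords $\mathbf D+z\mathbf D'$, $z\in\mathbb R$, are mutually absolutely continuous. Only countably many of these codewords can therefore be recovered exactly with positive probability.

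## VIII. Lower Bounds on the Interleaving under Noise

In this section $\nu>0$. A decoder sees only $\mathbf R$ and must work for every IRS codeword, but its running time is unlimited.

### A. Logarithmic Interleaving Is Necessary

**Lemma 9.** *Allow arbitrary evaluation points. Consider two centered Gaussian error laws with independent entries, whose variances in column $j$ are $\sigma^2s_j$ and $\sigma^2(s_j+d_j)$. Draw the rows of $\mathbf D$ independently from $\mathcal N(\mathbf 0,\tau^2(\mathbf I-\mathbf P))$. The Kullback–Leibler divergence between the two laws of $\mathbf R$, in either order, satisfies*
$$\limsup_{\tau\to\infty}\mathrm{KL}\le\frac L2\Big(\frac\sigma\nu\Big)^4\|\mathbf P\operatorname{diag}(\mathbf d)\mathbf P\|_F^2 .$$
*For Chebyshev points, $\|\mathbf P\operatorname{diag}(\mathbf d)\mathbf P\|_F\le2\eta(\mathbf d)$, where*
$$\eta(\mathbf d)=\max_{|\omega|\le2\pi/\rho}\Big|\sum_jd_je^{\iota j\omega}\Big| .$$

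*Proof.* Let $\boldsymbol\Sigma_0,\boldsymbol\Sigma_1$ be the two covariances of a row of $\mathbf R$, and let $\boldsymbol\Delta=\sigma^2\operatorname{diag}(\mathbf d)$ be their difference. For one row, the divergences in the two orders sum to $\frac12\operatorname{tr}(\boldsymbol\Sigma_0^{-1}\boldsymbol\Delta\boldsymbol\Sigma_1^{-1}\boldsymbol\Delta)$. This trace is monotone in each inverse, in the semidefinite order. Both inverses are at most $(\nu^2\mathbf I+\tau^2(\mathbf I-\mathbf P))^{-1}$, which tends to $\nu^{-2}\mathbf P$. This proves the first claim.

In the basis (3), the $(p,q)$ entry of $\mathbf P\operatorname{diag}(\mathbf d)\mathbf P$ is
$$\frac1N\sum_jd_j\big(\cos(p-q)\theta_j-\cos(p+q)\theta_j\big).$$
Each of these $M^2$ entries is at most $2\eta(\mathbf d)/N$ in absolute value. ∎

The next bound is essentially due to Borwein and Erdélyi [18]. We include a proof in order to control the degree.

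**Lemma 10.** *There is an absolute constant $c_0>0$ such that, for every $\rho\ge1$, there are a positive integer $\ell\le\rho^2$ and distinct sets $Y,Y'\subseteq[0,\ell-1]$ with*
$$\Big|\sum_{j\in Y}e^{\iota j\omega}-\sum_{j\in Y'}e^{\iota j\omega}\Big|\le c_0^{-1}e^{-c_0\rho}\qquad\text{for }|\omega|\le2\pi/\rho .$$

*Proof.* For bounded $\rho$, take $\ell=1$ and $c_0$ small. For large $\rho$, put $\omega_0=2\pi/\rho$, $k=\lfloor\rho/1000\rfloor$ and $\ell=\lfloor k\rho/50\rfloor$. Then $\ell\ge20k^2$ and $\ell\omega_0\le k/e^2$.

Attach to each $Y\subseteq[0,\ell-1]$ the $k$ numbers $\sum_{j\in Y}(j\omega_0)^q/q!$, $0\le q<k$. They lie between $0$ and $\ell e^k$. Rounding them down to multiples of $e^{-k}$ leaves at most $(\ell e^{2k}+1)^k\le e^{3k^2}<2^\ell$ outcomes. So two distinct sets $Y,Y'$ share an outcome.

Expand each $e^{\iota j\omega}$ in its Taylor series up to degree $k-1$. The remainder is at most $(\ell\omega_0)^k/k!\le e^{-k}$. The two sums therefore differ by at most $(k+2\ell)e^{-k}$, which is exponentially small in $\rho$. ∎

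**Theorem 11.** *There is an absolute constant $c_1>0$ with the following property. Consider the noisy model with Chebyshev points, $\nu>0$ and $N\ge256\rho^6$. Suppose that a decoder identifies $T$ with probability at least $1/2$, for every codeword and every $T$ with $|T|\le N-K-1$. Then*
$$L\ge c_1e^{c_1\rho}(\nu/\sigma)^4\ln N .$$

*Proof.* Take $\ell,Y,Y'$ from Lemma 10. Place $k=\lfloor(M-1)/\ell\rfloor$ disjoint blocks of length $\ell$ in $[M-1]$. Then $k\ge N/\rho^3-1\ge\sqrt N\ge16$.

Let $T_0$ contain a copy of $Y$ in each block. For $a\in[k]$, obtain $T_a$ from $T_0$ by replacing $Y$ with $Y'$ in block $a$. These sets are distinct and have size at most $M-1$.

Draw $a$ uniformly from $[k]$, and draw $\mathbf D$ as in Lemma 9. By Fano's inequality, the mutual information between $a$ and $\mathbf R$ is at least $\frac12\ln k-\ln2\ge\frac18\ln N$. It is also at most the largest divergence between the law of $\mathbf R$ under some $T_a$ and its law under $T_0$. Letting $\tau\to\infty$ and using Lemmas 9 and 10, we get
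$$\tfrac18\ln N\le2L(\sigma/\nu)^4c_0^{-2}e^{-2c_0\rho}.\qquad∎$$

Let $\nu\ge\sigma$, and let $N$ be sufficiently large in terms of $\rho$. Theorems 6 and 11 then place the least sufficient $L$ between $c_1e^{c_1\rho}(\nu/\sigma)^4\ln N$ and $5e^{51\rho}(\nu/\sigma)^4\ln N$.

### B. The Role of the Two Assumptions

Under noise, some condition on the points and some condition on the variances are both needed. Fix the rate and the ratio $\nu/\sigma>0$. By Pinsker's inequality, telling two laws apart with probability $2/3$ requires a divergence bounded away from zero.

*Equispaced points.* Let $x_j=j$, and put $f(x)=C_{K-1}\big(\frac{N+2-2x}{N-2}\big)$. Then $|f(j)|\le1$ for $j\in[2,N]$, while $f(1)\ge\frac12(1+2/\sqrt N)^{K-1}$. Every unit vector $\mathbf u\in\mathcal C^\perp$ thus has $|u(1)|\le\sqrt N/f(1)$, and so $\mathbf P(1,1)\le e^{-\Omega(\sqrt N)}$. By Lemma 9, telling $T=\{1\}$ from $T=\emptyset$ requires $L\ge e^{\Omega(\sqrt N)}$.

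*Unknown, unequal variances.* Use Chebyshev points with $\rho>2$, and let $k=\lfloor(M-2)/2\rfloor$. Label $2k+1$ consecutive workers by $j\in[-k,k]$, and put
$$d_j=-(-1)^j\binom{2k}{k+j}\Big/\binom{2k}k .$$
Compare the variances $\sigma^2$ and $\sigma^2(1+d_j)$ on these workers. The middle worker is faulty under the first law and healthy under the second. All nonzero variances lie between $\sigma^2/N$ and $2\sigma^2$. The binomial theorem gives $\eta(\mathbf d)\le(2k+1)\sin^{2k}(\pi/\rho)$. By Lemma 9, telling the two laws apart requires $L\ge e^{\Omega(N)}$.
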